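# Faber polynomials of matrices for convex sets with a narrow channel: sharp asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckermann and Crouzeix bounded $\|F_n(A)\|$, where $F_n$ is the Faber polynomial of a set $E$ obtained from a convex compact containing the numerical range of $A$ by removing either a disk or a half-strip of width $2r$. For the half-strip, the resolvent is assumed to be at most $1/r$ along the axis, and their bound is of order $1/r$. We determine the exact asymptotics as $r\to0$ of the worst case over matrices of all orders, for any fixed convex compact with the end of the axis in its interior. The resolvent may be measured in norm or in numerical radius, and the degree is either the worst one or at least exponentially large in $1/r$. The order $1/r$ is attained, but the constant is smaller than those known. It follows that their bound for one disk, in terms of the geometric quantity $v(E)$, extends neither to half-strips nor to an unrestricted number of disks.

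**Classification AMS:** 47A12, 47A25, 30E10, 65F10

## 1. Introduction and statement of the main results

Let $A$ be a complex square matrix with numerical range $W(A)$, and let $E\subset\mathbb C$ be a compact set bounded by a rectifiable Jordan curve. Write $\Phi$ for the conformal map from the exterior of $E$ onto that of the unit disk with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The Faber polynomial $F_n=F_n^E$ is the polynomial part of $\Phi^n$ at infinity. We ask how large $\|F_n(A)\|$ can be. This quantity enters error bounds for Krylov subspace methods and for matrix functions.

In the scalar case one has $\|F_n\|_{L^\infty(E)}\le 1+v(E)$, see [2, Lemma 1], where
$$v(E)=\operatorname*{ess\,sup}_{z\in\partial E}\frac1\pi\int_{\partial E\setminus\{z\}}|d_\sigma\arg(\sigma-z)| .$$
For matrices, the Kreiss type bounds of [9] depend on $n$ or on the order of $A$. Beckermann [1] proved that $\|F_n(A)\|\le2$ if $E$ is convex and contains $W(A)$. Denote by $w_1$ the spectral norm and by $w_2$ the numerical radius, and let $\rho\in\{1,2\}$. Beckermann and Crouzeix [2, Theorem 2] removed the disk $|z|<r$ from a convex set $E_1\supset W(A)$, leaving a simply connected $E$. Assuming $w_\rho(A^{-1})\le1/r$, they obtained the bounds $1+v(E)$ for $\rho=1$ and $2v(E)$ for $\rho=2$.

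If the origin lies deep inside $E_1$, one disk does not connect it to the exterior. A set suited to this situation is proposed in [2, Remark 5(b)], namely
$$E=\{z\in E_1\,;\ |z+x|\ge r\ \text{ for all }x\ge0\}.\tag{1}$$
Throughout, $E_1$ is a convex compact with $0$ in its interior, $E_1\cap(-\infty,0]=[-L,0]$, and $r$ is small. We study
$$M_\rho(n,r)=\sup\{\|F_n^E(A)\|\,;\ W(A)\subset E_1,\ \ w_\rho((A+x)^{-1})\le1/r\ \text{ for all }x\ge0\},$$
the order of $A$ being arbitrary. Lemma 4 of [2] gives $M_\rho(n,r)\le 2\rho L/(\pi r)+O(1)$, and the authors observe that this has no evident relation to $v(E)$.

The same double layer potential has since been used for $K$-spectral sets with cutouts [3, 5, 8]. Building on the proof of Crouzeix's conjecture in [7], Crouzeix and Greenbaum [4, Theorem 1] obtain an estimate which here gives $K\le\rho L/(\pi r)+O(1)$. As $\|F_n\|_{L^\infty(E)}\ge1$, this gains at most a factor two. Sharp lower bounds for spectral constants are known for the annulus [10] and for operators with numerical range in a strip [8]. We are not aware of any for the sets (1).

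Our answer involves the numbers
$$\kappa_1=1,\qquad \kappa_2=\frac{3+2\sqrt2}{2}\,e^{3-2\sqrt2}=3.459\ldots,$$
and a quantity measuring how nearly parallel eigenvectors can be when the numerical range lies in $E_1$. Let $I=[-L,d]$ with $-L<d\le0$, and let $a_1,\dots,a_J\in I$ be a grid of step $|I|/J$. We call a positive semi-definite $J\times J$ matrix $K$ with unit diagonal *admissible* if
$$x^*K\operatorname{diag}(a_j)\,x\in(x^*Kx)\,E_1\qquad\text{for all }x\in\mathbb C^J .$$
For $K=X^*X$ with $X$ invertible, this means that $W(X\operatorname{diag}(a_j)X^{-1})\subset E_1$. Maximizing over all such grids and all admissible $K$, we put
$$\lambda_J(I)=\frac{|I|}{J}\max\|K\|,\qquad\lambda(I)=\limsup_{J\to\infty}\lambda_J(I).$$
Finally, let $\lambda_*$ be the norm of the integral operator on $L^2(0,1)$ with kernel $2\sqrt{st}/(s+t)$.

**Lemma 1.** *We have $0<\lambda(I)\le\lambda_*|I|$ and $0.858<\lambda_*<0.879$. If $E_1$ is a disk with leftmost point $-L$ and its radius tends to infinity, then $\lambda(I)\to\lambda_*|I|$. For the unit disk, $\lambda([-1,0])>0.8$.*

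Our main result is the following.

**Theorem 2.** *Let $E_1$ as above and $\rho\in\{1,2\}$ be fixed, and let $r\to0$.*

**(a)** *If $n=n(r)$ satisfies $\frac2\pi r\log n\to\tau\in(0,\infty]$, then, with $I=[-L,\min(0,\tau-L)]$,*
$$r\,M_\rho(n,r)\to\frac{\kappa_\rho}{2\pi}\,\lambda(I).$$

**(b)** *We have $\displaystyle r\sup_{n\ge1}M_\rho(n,r)\to\frac{\kappa_\rho}{2\pi}\,\lambda([-L,0])$.*

Thus the smallest $c$ such that $\sup_nM_\rho(n,r)\le(c+o(1))L/r$ for every $E_1$ is $\kappa_\rho\lambda_*/(2\pi)$. For $\rho=2$, the case stated in [2], it lies between $0.472$ and $0.485$, instead of $4/\pi\approx1.27$. For $\rho=1$ it lies between $0.136$ and $0.140$, instead of $2/\pi\approx0.64$. Our examples have large order and large degree, and we make no claim about the constants for a single disk.

In §2.1 we prove Lemma 1, describe $\Phi$ in the channel, and solve the one-dimensional problem which produces $\kappa_\rho$. The upper bound is proved in §2.2, and matrices attaining it asymptotically are built in §2.3. In §3 we show that $v(E)$ does not control $\|F_n(A)\|$, either for (1) or for several disks.

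Passing from a resolvent bound on a line to exponentially weighted $L^2$ estimates and a Riccati equation is an idea of Helffer and Sjöstrand [6], who use it for semigroups. Our examples rely on two classical tools of systems theory: cascades of dissipative systems [11], and filters of Butterworth type.

## 2. Proof of the main results

### 2.1. Auxiliary results

*Proof of Lemma 1.* A supporting half-plane of $E_1$ at $-L$ has the form $\operatorname{Re}e^{i\theta}(z+L)\ge0$ with $\cos\theta>0$. If $K$ is admissible and $t_j=a_j+L$, the matrix with entries $(e^{i\theta}t_k+e^{-i\theta}t_j)K_{jk}$ is therefore positive semi-definite. Its $2\times2$ minors give $|K_{jk}|\le2\sqrt{t_jt_k}/(t_j+t_k)$ for $j\ne k$, whence $\lambda(I)\le\lambda_*|I|$. Testing with a constant function and computing the Hilbert–Schmidt norm, we find $4-\pi\le\lambda_*\le\sqrt{4\log2-2}$.

Suppose now that $E_1$ contains the disk $|z-c|\le R$, with $c$ real, and put $s_j=(a_j-c)/R$. For the indices with $|s_j|<1$ take
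$$K_{jk}=\frac{\sqrt{(1-s_j^2)(1-s_k^2)}}{1-s_js_k},$$
and complete by an identity block. This is admissible, because $((1-s_js_k)K_{jk})\ge0$ says that $\operatorname{diag}(s_j)$ is a contraction for the norm defined by $K$. Hence $\lambda(I)$ is at least the norm of the corresponding integral operator on $L^2(I\cap(c-R,c+R))$, and so $\lambda(I)>0$. For $c=R-L\to\infty$ this kernel tends boundedly to the previous one. For the unit disk, a constant test function gives the lower bound $\sum_{k\ge0}(\int_0^1s^k\sqrt{1-s^2}\,ds)^2$, whose first seven terms add up to more than $0.8$. ∎

For the rest of §2 we multiply $E$ and $A$ by $\ell=1/r$, which leaves $F_n(A)$ unchanged. With $R(z)=(z-A)^{-1}$ the assumptions become
$$W(A)\subset\ell E_1,\qquad w_\rho(R(a))\le1\quad(a\le0).\tag{2}$$
The channel is now bounded by a half-circle and by two *walls* on the lines $\operatorname{Im}z=\pm1$. Inner products are linear in the first variable, and $\mathbf 1$ is an identity matrix.

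All estimates are meant for small $r$. Constants in $O(\varepsilon)$, $O(\varepsilon J)$ and $O(\varepsilon\ell)$ depend only on $E_1$ and $I$. Other constants may depend on the parameters fixed before $r\to0$, but never on $r$, $n$, $A$ or the unit vectors involved.

**Lemma 3.** *Let $\zeta=\log\Phi$, continued across the walls by reflection, and let $T(a)=n\log|\Phi(a)|$. Uniformly for $ra$ in compact subsets of $(-L,0)$ and $z$ in compact subsets of $\mathbb C$,*
$$\frac{n\zeta'(a+z)}{T(a)}\to-\frac\pi2e^{-\pi z/2},\qquad r\log T(a)=r\log n-\frac\pi2(L+ra)+o(1).$$

*Proof.* The function $h=\log|\Phi|$ is positive and harmonic between the walls and vanishes on them. Thus $h(x+iy)=\sum_{k\ge1} c_k(x)\sin\frac{k\pi(y+1)}2$, with $|c_k|\le kc_1$ and $c_k''=(k\pi/2)^2c_k$. The identity
$$c_k(a+x)+c_k(a-x)=2\cosh(k\pi x/2)\,c_k(a),$$
used with $x$ of order $\ell$, shows that the terms with $k\ge2$ are negligible. So the functions $h(a+\cdot)/h(a)$ form a normal family, with limits of the form $(pe^{-\pi x/2}+(1-p)e^{\pi x/2})\cos\frac{\pi y}2$, $0\le p\le1$. The channel is closed on the right, so $\max_yh(x+iy)$ decreases in $x$ by the maximum principle. Hence $p=1$. This proves the first claim, and shows that $(\log h)'(a)\to-\pi/2$.

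To find the constant of integration, note that $E/\ell$ lies between a fixed disk and $E_1$. Therefore $\log h(-\ell(L+\varepsilon))=O(1)$ for each $\varepsilon>0$. Harnack's inequality gives $|(\log h)'|\le2$ on the negative axis, so $\log h$ changes by at most $4\varepsilon\ell$ between $-\ell(L+\varepsilon)$ and $-\ell(L-\varepsilon)$. ∎

The two parts of the next lemma serve for the upper and the lower bound respectively. For real $f$ we write
$$e_f=(f'-f)^2+\tfrac2\rho f(f'-f).$$

**Lemma 4.** *Let $\varepsilon>0$.*

**(a)** *There are $c>0$ and a real $f\in C^1(\mathbb R)$ such that $f-ce^\xi$ and its derivative are bounded, and*
$$f(0)=1,\qquad 2\rho/c^2\le\kappa_\rho+\varepsilon,\qquad e_f(\xi)+e_f(-\xi)\le\varepsilon\quad(\xi\in\mathbb R).$$

**(b)** *For every large $\xi_0$ there are $\delta>0$ and positive functions $G$ and $p_\theta$ ($\theta\in\mathbb R$) on $[0,2\xi_0]$, with uniformly Lipschitz logarithms, such that*
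$$p_\theta(\xi_0)=1,\qquad p_\theta(2\xi_0)=1/p_\theta(0),\qquad G(0)\,(p_\theta(0)+p_{\theta+\pi}(0))\le2,$$
$|\sqrt{G(0)G(2\xi_0)}-\kappa_2/2|\le\varepsilon$, *and almost everywhere*
$$(\log (p_\theta G))'\le2-\cos\theta-\tfrac12(p_\theta+1/p_\theta)-\delta.\tag{3}$$

*Proof.* Put $\beta_*=3-2\sqrt2$ and $q=6\beta-\beta^2-1$, and define functions on $[0,\infty)$ by
$$\beta'=-\frac{q(1-\beta)^2}{8\beta},\quad\beta(0)=\frac15,\qquad\alpha=\frac{\beta(3-\beta)}{1-3\beta}.$$
Then $\alpha-1=q/(1-3\beta)$ and $\alpha+1=(1-\beta^2)/(1-3\beta)$. The function $\beta$ decreases to $\beta_*$, while $\alpha(0)=7/5$ and $\alpha\to1$ from above. Differentiation gives
$$\Big(\log\frac\beta\alpha\Big)'=\frac q{2\beta}+\frac{(\alpha-1)^2}{2\alpha},\qquad\Big(\log\frac{\alpha^2-1}{1-\beta^2}\Big)'=-(2+\alpha-\beta).\tag{4}$$
Taking $\beta$ as variable and using $\kappa_2=e^{\beta_*}/(2\beta_*)$, we also find
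$$\int_0^\infty(\alpha-1)\,d\xi=\Big[2\log\frac{1-\beta}{1-3\beta}-\frac4{1-\beta}\Big]_{\beta_*}^{1/5}=\log\frac4{\kappa_2},\tag{5}$$
$$\int_0^\infty\frac{(\alpha-1)^2}{2\alpha}\,d\xi=\Big[\log\frac{3-\beta}{1-3\beta}-\frac4{1-\beta}\Big]_{\beta_*}^{1/5}=\log\frac7{2\kappa_2}.\tag{6}$$

(a) We first construct a continuous, piecewise smooth $f$ with $f(0)=1$, with $f'=f$ for $|\xi|>\xi_1$, and with $e_f(\xi)+e_f(-\xi)=0$ almost everywhere.

For $\rho=1$ we have $e_f=f'^2-f^2$. With $t=\pi/(4\xi_1)$ take $f=\sqrt2\,e^{\sqrt{1-t^2}\,|\xi|}\cos(\frac\pi4-t\xi)$ on $[-\xi_1,\xi_1]$. Then $c^2\to2$ as $\xi_1\to\infty$.

For $\rho=2$ take $f'/f=(1+\alpha(\xi))/2$ on $(0,\xi_1)$ and $f'/f=(1-\beta(-\xi))/2$ on $(-\xi_1,0)$. For $0<\xi<\xi_1$,
$$4(e_f(\xi)+e_f(-\xi))=(\alpha^2-1)f(\xi)^2-(1-\beta^2)f(-\xi)^2 .$$
The two terms agree at $0$, and their quotient is constant by (4). By (5), $c^2\to4/\kappa_2$ as $\xi_1\to\infty$.

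In both cases, convolve $f$ with a narrow even mollifier and divide by the value at $0$. Since $e_f$ is convex in $f'$, Jensen's inequality gives the required bound on $[-\xi_1-1,\xi_1+1]$. Outside this interval $e_f$ still vanishes.

(b) Define $G$ by $G(0)=5/4$ and $(\log(\alpha G))'=-(\alpha-1)^2/(2\alpha)$. Then $G\to\kappa_2/2$ by (6). By (4), there is equality in
$$(\log(\alpha G))'\le1-\tfrac12(\alpha+1/\alpha),\qquad(\log(\beta G))'\le3-\tfrac12(\beta+1/\beta).\tag{7}$$
We modify these functions beyond a large $\xi_1$. Keep $G$ constant, and move $\log\alpha$ and $\log\beta$ linearly to $0$, with slopes $-1$ and $(q/2\beta)(\xi_1)$ respectively, each staying at $0$ afterwards. Then (7) persists, and $\alpha(\xi_0)=\beta(\xi_0)=1$ for large $\xi_0$. Extend $\log\alpha$, $\log\beta$ and $\log(G/G(\xi_0))$ from $[0,\xi_0]$ by odd reflection about $\xi_0$. This also preserves (7), and $G(0)G(2\xi_0)=G(\xi_1)^2$.

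Put $p_\theta=\alpha^{(1+\cos\theta)/2}\beta^{(1-\cos\theta)/2}$. Convexity of $\cosh$ and (7) give (3) with $\delta=0$. Moreover $p_\theta(0)+p_{\theta+\pi}(0)\le\alpha(0)+\beta(0)=8/5$. It remains to multiply $G$ by $e^{-\delta\xi}$ with $\delta$ small. ∎

### 2.2. The upper bound

Let $A$ satisfy (2). An eigenvalue on $\partial E$ yields an eigenvalue on the boundary of $W(A)$ or of some $W(R(a))$, so its eigenvector splits off orthogonally. After moving such eigenvalues slightly, we may assume that the spectrum is interior to $E$.

For $a\le0$ and $|z-a|<1$ we have $R(z)=R(a)(\mathbf 1+(z-a)R(a))^{-1}$, and so $\|R(z)\|\le2/(1-|z-a|)$. Furthermore, for every vector $x$,
$$\mathcal Q_a(x):=\|(a+i-A)x\|^2-\tfrac2\rho\operatorname{Im}\langle(a+i-A)x,x\rangle\ge0.\tag{8}$$
Indeed, with $x'=(a-A)x$ this expression equals $\|x'\|^2-\|x\|^2$ if $\rho=1$, and $\|x'\|^2+\operatorname{Im}\langle x',x\rangle$ if $\rho=2$. Statements about the lower wall follow from those about the upper wall by complex conjugation of $A$, $E_1$ and the vectors.

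By the *cutoff* of an interval $S$, whose finite endpoints are at most $-2$, we mean $\chi(a)=\max(0,1-\operatorname{dist}(a,S))$.

**Lemma 5.** *Let $\|u\|=1$ and $b\le-1$. If $0<y(a)\le1$ and $y'=O(y)$, then*
$$\int_{b-1}^by\,\|R(a\pm i(1-y))u\|^2\,da=O(1).\tag{9}$$
*If $\chi$ is a cutoff, $\Omega$ is a piecewise smooth region in the channel, and $H=O(\|R(z)u\|)$ is holomorphic on $\overline\Omega$, then*
$$\int_{\partial\Omega}\chi(\operatorname{Re}z)H(z)\,dz=O(1).\tag{10}$$

*Proof.* By the resolvent identity and the above bound for $\|R(z)\|$, it suffices to prove (9) for constant $y\le1/16$. We may take $\rho=2$. For $z=a+i(1-y)$ and $x=R(z)u$, inequality (8) reads
$$y(1-y)\|x\|^2\le1+(1-2y)\operatorname{Im}\langle x,u\rangle .$$
So the harmonic function $h(z)=2+\operatorname{Im}\langle R(z)u,u\rangle$ satisfies $h\ge\frac34y\|x\|^2$ for $y\le\frac14$, and $h\le18$ for $y=\frac18$. Now represent $h(b+\frac78i)$ by harmonic measure in the rectangle $[b-2,b+1]\times[\frac34,1-y]$. Its density on the middle third of the top side is bounded below, which gives (9).

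By (9), the area integral of $\|R(z)u\|$ over $[b-1,b]\times[-1,1]$ is bounded. By Green's formula the integral in (10) equals $i\iint_\Omega\chi'H$. ∎

Suppose now that $\frac2\pi r\log n\to\tau\in[0,\infty]$, and put $d=\min(0,\tau-L)$. Let $I$ be $[-L,0]$ or, if $\tau>0$, the interval $[-L,d]$. We shall prove that
$$\limsup r\,M_\rho(n,r)\le\frac{\kappa_\rho}{2\pi}\lambda_J(I)\qquad\text{for every }J.\tag{11}$$

Fix a small $\varepsilon>0$, and let $\chi$ be the cutoff of $\ell[-L+\varepsilon,d-\varepsilon]$, with $\chi=0$ if $\tau=0$. Put $y_\pm(a)=1/|n\zeta'(a\pm i)|$. By Lemma 3, within distance $\varepsilon\ell/2$ of the support of $\chi$ these functions are exponentially small in $\ell$ and satisfy $y_\pm'=O(y_\pm)$. To a finite real sum $\phi(\xi)=\sum c_je^{-s_j\xi}$ with $s_j>0$ we attach the matrices
$$U_a^\pm(\phi)=\sqrt{y_\pm(a)}\,\sum_jc_jR\big(a\pm i(1-s_jy_\pm(a))\big).$$
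On the upper wall we abbreviate $y=y_+(a)$, $z_s=a+i(1-sy)$ and $U=U_a^+$. The following estimate, which treats the two walls jointly, is our main tool.

**Lemma 6.** *If $\|\phi\|_{L^2(0,\infty)}=1$ and $\|u\|=1$, then for every fixed $J$*
$$\int\chi(a)\sum_\pm\|U_a^\pm(\phi)u\|^2\,da\le(\kappa_\rho\lambda_J(I)+o(1))\,\ell .$$

*Proof.* Let $m=\ell^{1/4}$. We first show that, uniformly for windows $[b,b+m]$ meeting the support of $\chi$,
$$\frac1m\int_b^{b+m}\sum_\pm\|U_a^\pm(\phi)u\|^2\,da\le\kappa_\rho+o(1).\tag{12}$$
Take any sequence of data $r\to0$, $A$, $u$, $b$. Write $\mathbb MF=\lim m^{-1}\int\chi_b(a)F(a)\,da$, where $\chi_b$ is the cutoff of the window. By Montel's theorem and (9), the limits used below exist along a subsequence. Put $W_\pm=\mathbb M\|U_a^\pm(\phi)u\|^2$.

In the strip $|\operatorname{Im}z|<1$, the holomorphic function $\mathbb M\langle R(a+z)u,u\rangle$ is invariant under real translations, so it is a constant $\eta$. The kernel $\mathbb M\langle R(a+z)u,R(a+z')u\rangle$ is positive definite, and for the same reason it is a holomorphic function of $z-\bar z'$. By Bochner's theorem and analyticity,
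$$\mathbb M\langle R(a+z)u,R(a+z')u\rangle=\int_{\mathbb R}e^{-iz\xi}\,\overline{e^{-iz'\xi}}\,d\nu(\xi),\tag{13}$$
where $\nu\ge0$ has mass at most $4$ and $\int e^{|\xi|}d\nu<\infty$. For real $t$ we also have
$$\mathbb M\langle R(z_s)u,u\rangle=\eta,\qquad\mathbb M\langle R(z_s)u,R(a+t)u\rangle=\int e^\xi\,\overline{e^{-it\xi}}\,d\nu.\tag{14}$$
To see this, apply (10) to $\langle R(z)u,u\rangle$ and to $\langle R(z)u,R(\bar z+i+t)u\rangle$, between the curve $a\mapsto z_s$ and the line $\operatorname{Im}z=\frac12$. Replacing $dz_s$ by $da$, and $R(a+t+isy)$ by $R(a+t)$, changes the integrands by $O(y\|R(z_s)u\|)$. This is negligible by (9).

Let $p(\xi)=\sum p_ke^{-it_k\xi}$ be a real-valued trigonometric polynomial, and let $f=ce^\xi+p$ with $c>0$. For $t\ge0$ put $\phi_t=\phi(\cdot+t)$. We test (8) with
$$x=c\,y^{-1/2}U(\phi_t)u+\phi(t)\sum p_kR(a+t_k)u,$$
for which
$$(a+i-A)x=\phi(t)\Big(f(0)u+\sum p_k(i-t_k)R(a+t_k)u\Big)-ic\sqrt y\,U(\phi_t')u .$$
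By (9), the last term contributes to $\mathbb M\mathcal Q_a(x)$ only through its product with the first term of $x$. All other products are given by (13), (14) and the definition of $\eta$, since $\sum p_k(i-t_k)e^{-it_k\xi}=i(f-f')$. We obtain
$$0\le\phi(t)^2\Big(f(0)^2+c_f\operatorname{Im}\eta+\int e_f\,d\nu\Big)+\frac{c^2}\rho\frac d{dt}\mathbb M\|U(\phi_t)u\|^2,$$
where $c_f=2f(0)(f'(0)-f(0)+f(0)/\rho)$. Integrating over $t>0$ gives
$$\frac{c^2}\rho W_+\le f(0)^2+c_f\operatorname{Im}\eta+\int e_f\,d\nu .$$
Passing to $\bar A,\bar u$ exchanges the walls, conjugates $\eta$ and reflects $\nu$. Adding the two inequalities, we get
$$\frac{c^2}\rho(W_++W_-)\le2f(0)^2+\int(e_f(\xi)+e_f(-\xi))\,d\nu .$$
This extends by dominated convergence to every $p\in C^1$ with $p$ and $p'$ bounded, since such a pair is a bounded pointwise limit of trigonometric polynomials and their derivatives. Lemma 4(a), with arbitrarily small tolerance, now gives $W_++W_-\le\kappa_\rho$. This proves (12).

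Next we use the numerical range. Let $\Pi_b$ be the spectral projector of $(A-b)(A-b)^*$ for $[0,m^4]$. Then $u=\Pi_bu+(A-b)u'$ with $\|u'\|\le m^{-2}$. Since $R(z)(A-b)=(z-b)R(z)-\mathbf 1$, it follows from (9) that the mean of $\|U^\pm_a(\phi)(A-b)u'\|^2$ over the window is $O(m^{-2})$. So the right side of (12) may be replaced by $\kappa_\rho\|\Pi_bu\|^2+o(1)$. After integration over $b\in\ell I$, it suffices to show that, uniformly over the grids defining $\lambda_J(I)$,
$$\sum_{j=1}^J\|\Pi_{\ell a_j}u\|^2\le\frac{J\lambda_J(I)}{|I|}+o(1).$$

Let $X$ have as columns $x_j$ the normalized complex conjugates of the vectors $\Pi_{\ell a_j}u$. If one of these vanishes, append a diagonal entry $\ell a_j$ to $A$ and use the new coordinate vector. The sum is then $\|X^*\bar u\|^2\le\|X^*X\|$. Moreover $\|(A^T-\ell a_j)x_j\|\le m^2=o(\ell)$ and $W(A^T)\subset\ell E_1$. Hence every limit of $X^*X$, along a subsequence for which the grids converge, is admissible. ∎

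*Proof of (11).* We use the representation [2, Lemma 3]
$$F_n(A)=\int_{\partial E}\Phi^n\mu\,ds,\qquad\mu\,ds=\frac1{2\pi i}\big(R(\sigma)\,d\sigma-R(\sigma)^*d\bar\sigma\big).$$
By [2, §2], we have $\int\mu\,ds=2\cdot\mathbf 1$, with $\mu\ge0$ on $\partial E\cap\partial(\ell E_1)$ and $\mu\ge-1/\pi$ on the boundary of the channel.

Let $\chi_1$ be the cutoff of $[\ell(d+\varepsilon),\infty)$ if $d<0$, and let $\chi_1=0$ otherwise. We regard $\chi$ and $\chi_1$ as functions of $\operatorname{Re}\sigma$ on the boundary of the channel, and as zero on the rest of $\partial E$. By Lemma 3 and the maximum principle, $1\le|\Phi|^n\le2$ in the part of the channel where $\chi_1\ne0$. So (10) shows that the integrals of $\chi$, $\chi\Phi^{-n}$, $\chi_1$ and $\chi_1\Phi^{\pm n}$ against $R\,d\sigma$ are bounded.

In particular, $\chi_2=1-\chi-\chi_1$ satisfies $\int\chi_2\mu\,ds=O(1)$. Its support meets the boundary of the channel in length $O(\varepsilon\ell)$. Adding $1/\pi$ to $\mu$ there makes the kernel positive semi-definite, whence $\int\chi_2\Phi^n\mu\,ds=O(\varepsilon\ell)$. For unit vectors $u,v$ and $\Theta=\langle Ru,v\rangle$ we conclude that
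$$|\langle F_n(A)u,v\rangle|\le\frac{|P_+|+|P_-|}{2\pi}+O(\varepsilon\ell),\qquad P_\pm=\int\chi(a)(\Phi^n\Theta)(a\pm i)\,da.\tag{15}$$

On the upper wall $-in\zeta'=1/y$, so Lemma 3 gives $\Phi(z_s)^n=\Phi(a+i)^ne^s(1+O(y))$. Applying (10) between the wall and the curve $z_s$, and (9) to the errors, we find
$$\int\chi\,\Phi(a+i)^n\,\Theta(z_s)\,da=e^{-s}P_++O(1).$$
Now $yR(z_s)R(z_t)=i(R(z_s)-R(z_t))/(t-s)$. Also $(e^{-s}-e^{-t})/(t-s)$ is the value at $1$ of the convolution of $e^{-s\xi}$ and $e^{-t\xi}$ on $(0,\infty)$. For sums $\phi,\psi$ with no common exponent, it follows that
$$\int\chi\,\Phi(a+i)^n\langle U(\phi)u,U(\psi)^*v\rangle\,da=i(\phi*\psi)(1)\,P_++O(1).$$
The lower wall is treated in the same way. We apply the Cauchy–Schwarz inequality and Lemma 6, for $(A,u)$ and for $(A^T,\bar v)$. For $\phi,\psi$ of norm one this gives
$$|(\phi*\psi)(1)|\,(|P_+|+|P_-|)\le(\kappa_\rho\lambda_J(I)+o(1))\,\ell .$$
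Exponential sums are dense in $L^2(0,\infty)$. Taking $\phi$ and $\psi$ close to the indicator of $[0,1]$ makes $(\phi*\psi)(1)$ close to $1$. Now (11) follows from (15) as $\varepsilon\to0$. ∎

### 2.3. The lower bound

Let $\tau$ and $I$ be as in Theorem 2(a). We first build a block whose resolvent follows the phase of $\Phi^{-n}$ on a short piece of both walls. We then couple many blocks so that their contributions add.

For matrices $D,b,c$ of compatible sizes, put $R_D=(z-D)^{-1}$ and
$$\mathcal R(z)=\begin{pmatrix}0&cR_D&cR_Db\\0&R_D&R_Db\\0&0&0\end{pmatrix}.$$
We call $(D,b,c)$ *feasible* if $\mathcal R(a)$ exists and $w_\rho(\mathcal R(a))\le1$ for all real $a$. Feasibility is preserved by direct sums, and by multiplying $c$ by a number of modulus one.

**Lemma 7.** *Fix a small $\varepsilon>0$, a number $m\ge1$ and a compact $I'$ interior to $I$. For small $r$ and every $a_0\in\ell I'$ there is a feasible triple, with $b$ a column and $c$ a row, such that $D-a_0$, $b$ and $c$ have norm $O(1)$. In the strip $|\operatorname{Im}z|\le1$ the matrix $D$ has no eigenvalue and $\Theta=cR_Db$ satisfies $|\Theta|\le4$. Moreover,*
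$$(\Phi^n\Theta)(a\pm i)=\pm\tfrac i2\kappa_\rho+O(\varepsilon)\qquad(|a-a_0|\le m).\tag{16}$$

*Proof.* Take a large integer $\xi_0$ with $9^{-\xi_0}\le\varepsilon$. Let $G=1/2$ if $\rho=1$, and let $G,p_\theta$ be as in Lemma 4(b) if $\rho=2$.

A *stage* with scalar input $u$, scalar output $y$, state $x$ and forcing $f$ is a relation
$$(s+H)x=f+b_0u,\qquad y=\gamma c_0x,\qquad\text{where }H+H^*>b_0b_0^*+c_0^*c_0 .$$
Taking the inner product with $x$ gives
$$\operatorname{Re}s\,\|x\|^2+\tfrac12|c_0x|^2\le\operatorname{Re}\langle f,x\rangle+\tfrac12|u|^2.\tag{17}$$
In particular $|c_0(s+H)^{-1}b_0|\le1$ for $\operatorname{Re}s\ge0$.

Fix a large integer $N$, and divide $[0,2\xi_0]$ into intervals $[\xi,\xi+1/N]$. To each we attach the scalar stage
$$H=N+1/N,\qquad b_0=c_0=\sqrt N,\qquad\gamma^2=G(\xi+1/N)/G(\xi).$$
At $\xi_0$ we insert a middle stage with $\gamma=1$, to be chosen below. The first input is $\sqrt{G(0)}\,u$, and each output is the next input.

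We use two such cascades, labelled $\pm$, with the same $u$ but with their own middle stages. They have the form $(s_\pm+H_\pm)x_\pm=f_\pm+b_\pm u$, with last outputs $y_\pm=c_\pm x_\pm$. Put $s_\pm=1\pm i(z-a_0)$ and
$$D=\bigoplus_\pm\big(a_0\pm i(\mathbf 1+H_\pm)\big),\qquad b=\binom{b_+}{b_-},\qquad c=\sqrt{G(0)}\,(c_+,c_-).$$
The matrices $H_\pm$ are block triangular, so $D$ has no eigenvalue in the strip. We have $R_D(f+bu)=(ix_+,-ix_-)$, and $c$ maps this vector to $y=i\sqrt{G(0)}(y_+-y_-)$.

*Feasibility.* Let $z$ be real, so that $\operatorname{Re}s_\pm=1$. For $\rho=1$, (17) gives $\|x\|^2+|y|^2\le\|f\|^2+|u|^2$ in each stage. Summing over both cascades gives the same inequality for the whole system, that is, $\|\mathcal R(z)\|\le1$.

For $\rho=2$, let $p$ and $\tilde p$ be the values of $p_\theta$ at the beginning and end of a stage. We claim that in this stage
$$\operatorname{Re}e^{i\theta}\langle x,f\rangle\le\|f\|^2+\tfrac12p|u|^2-\tfrac12\tilde p|y|^2.\tag{18}$$
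By (17), the right side exceeds the left by at least $\|f\|^2+pt\|x\|^2-|p+e^{i\theta}|\,\|x\|\|f\|$. Here $t=1+\frac N2(1-\gamma^2\tilde p/p)$ in a scalar stage, and $t=p=1$ in the middle stage. So it suffices that $4t\ge p+1/p+2\cos\theta$. This is clear in the middle stage. In the others it follows from (3), with margin $2\delta-O(1/N)$.

Sum (18), using $\theta$ in one cascade and $\theta+\pi$ in the other. With $p_+=p_\theta(0)$ and $p_-=p_{\theta+\pi}(0)$ we have $G(0)(p_++p_-)\le2$, and so
$$\operatorname{Re}e^{i\theta}\big(\langle x_+,f_+\rangle-\langle x_-,f_-\rangle\big)\le\|f\|^2+|u|^2-\sum_\pm\frac{|y_\pm|^2}{2p_\pm}\le\|f\|^2+|u|^2-\tfrac14|y|^2 .$$
The quadratic form of $\mathcal R(z)$ at $(v,f,u)$ is $y\bar v+i\langle x_+,f_+\rangle-i\langle x_-,f_-\rangle$. Since $\theta$ is arbitrary and $|y\bar v|\le|v|^2+\frac14|y|^2$, we get $w_2(\mathcal R(z))\le1$.

*The middle stages.* If their transfer functions $c_0(s+H)^{-1}b_0$ are $\vartheta_\pm(s)$, then
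$$\Theta(z)=i\sqrt{G(0)G(2\xi_0)}\,\sum_\pm\pm\Big(1+\frac{s_\pm}N+\frac1{N^2}\Big)^{-2N\xi_0}\vartheta_\pm(s_\pm).$$
Thus $|\Theta|\le4$ in the strip. On either wall, the cascade belonging to the other wall has $\operatorname{Re}s=2$ and contributes $O(\varepsilon)$. For large $N$, (16) will therefore follow from
$$\vartheta_\pm(it)=e^{i\psi(t)}+O(\varepsilon)\quad(|t|\le m),\qquad e^{i\psi(t)}:=e^{2i\xi_0t}\,\Phi(a_0\pm(t+i))^{-n}.\tag{19}$$
By Lemma 3, $T=T(a_0)\to\infty$, and $\psi'/T\to-\frac\pi2e^{\mp\pi t/2}$ with all derivatives on $[-m/\varepsilon,m/\varepsilon]$. Take nodes $t_j$ with step $\Delta$ in this interval, take $0<\eta\le1$, and put
$$(b_0)_j=\sqrt{2\Delta/\pi},\qquad(c_0)_j=(b_0)_je^{i\psi(t_j)},\qquad H=\eta-i\operatorname{diag}(t_j)+\tfrac12(b_0b_0^*+c_0^*c_0).$$
Their norms are bounded independently of $r$, $\eta$ and $\Delta\le1$. With $Y=(b_0,c_0^*)$, the Woodbury formula gives
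$$Y^*(it+H)^{-1}Y=B(\mathbf 1+B/2)^{-1},\qquad B=Y^*(\eta+it-i\operatorname{diag}(t_j))^{-1}Y .$$
Let $\Delta\to0$ and then $\eta\to0$, for fixed $r$. By Plemelj's formula the entries of $B$ tend, uniformly for $|t|\le m$, to
$$2e^{ik\psi(t)}+\frac{2i}\pi\,\mathrm{p.v.}\!\int_{-m/\varepsilon}^{m/\varepsilon}\frac{e^{ik\psi(t')}}{t'-t}\,dt',$$
with $k=0$ on the diagonal, $k=1$ below it and $k=-1$ above it.

For $k=0$ the integral is $O(\varepsilon)$. For $k=\pm1$, the substitution $x=(\psi(t)-\psi(t'))/T$ turns $dt'/(t'-t)$ into $dx/x$ plus a form bounded in $C^1$. The integral is then $-i\pi ke^{ik\psi(t)}+O(1/T)$. For suitable $\eta$ and $\Delta$ we thus have, up to $O(\varepsilon)$,
$$B=\begin{pmatrix}2&0\\4e^{i\psi}&2\end{pmatrix},\qquad B(\mathbf 1+B/2)^{-1}=\begin{pmatrix}1&0\\e^{i\psi}&1\end{pmatrix}.$$
The lower left entry is $\vartheta_\pm(it)$, which proves (19). ∎

The next lemma couples the blocks without any loss in the resolvent condition.

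**Lemma 8.** *Let $(D,b,c)$ be feasible. For matrices $\Gamma,Q$ of compatible sizes put $S=(z-\Gamma)^{-1}$ and $Z=QS$, and suppose that $\|Z\|^2+\|S\|\le1$ for all real $z$. Then*
$$A=\begin{pmatrix}\Gamma^T&Q^Tc&0\\0&D&bQ\\0&0&\Gamma\end{pmatrix}$$
*satisfies $w_\rho(R(a))\le1$ for all real $a$. The upper right block of $R(z)$ is $Z^TcR_DbZ$.*

*Proof.* Block inversion gives $R=\operatorname{diag}(S^T,0,S)+\mathcal Z^*\mathcal R\mathcal Z$ with $\mathcal Z=\operatorname{diag}(\bar Z,\mathbf 1,Z)$. For $\rho=2$, the quadratic form of $R(a)$ at $(v,f,u)$ is thus at most $(\|S\|+\|Z\|^2)(\|v\|^2+\|u\|^2)+\|f\|^2$ in modulus.

For $\rho=1$, the image of this vector is $(S^Tv+Z^Ty,\,x,\,Su)$, where $\|y\|^2+\|x\|^2\le\|f\|^2+\|Zu\|^2$. Since $\|S\|^2+\|Z\|^2\le1$, we have $\|S^Tv+Z^Ty\|^2\le\|v\|^2+\|y\|^2$ and $\|Zu\|^2+\|Su\|^2\le\|u\|^2$. Adding these three inequalities gives the claim. ∎

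*Proof of Theorem 2.* Fix a small $\varepsilon$, then a large $J$, and take a grid and an admissible $K$ attaining $\lambda_J(I)$. The matrix $(1-\varepsilon)K+\varepsilon\mathbf 1$ is admissible too. Write it as $X^*X$, where $X$ is invertible with unit columns $x_l$. Choose a unit vector $u_0$ with $\sum_l|x_l^Tu_0|^2\ge(1-\varepsilon)\|K\|$. Put
$$\hat a_l=(1-\varepsilon)\ell a_l,\qquad h=(1-\varepsilon)^2\frac{\ell|I|}{2J}.$$
Call $l$ *good* if $[\hat a_l-h,\hat a_l+h]$ is interior to $\ell I$. All but $O(\varepsilon J)$ indices are good, and the union of their intervals is $\ell I'$ for a fixed compact $I'$.

*An amplifier.* Choose $k=O(\log\ell)$ such that $h\varepsilon^{k-1}$ is of exact order $\ell^{1/4}$. Define $V$ on $\mathbb C^k$ by $Ve_j=\varepsilon^{-1}e_{j+1}$ for $j<k$ and $Ve_k=i\varepsilon^{k-1}e_1$. Then $\|V\|=1/\varepsilon$ and $V^k=i\mathbf 1$, so that
$$(t-V)^{-1}=(t^k-i)^{-1}\sum_{j=0}^{k-1}t^{k-1-j}V^j.\tag{20}$$
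Set
$$\Gamma_1=X^{-T}\operatorname{diag}(\hat a_l)X^T\otimes\mathbf 1+\mathbf 1\otimes hV,\qquad Q_1=-ih\varepsilon^{k-1}\,X^T\otimes e_k^T .$$
The set $W(\Gamma_1)$ lies within $h/\varepsilon$ of $(1-\varepsilon)\ell E_1$. As $J$ is large, $W(\Gamma_1)/\ell$ stays in a fixed compact interior to $E_1$. We have $\|Q_1\|=O(\ell^{1/4})$, and (20) gives $\|(a-\Gamma_1)^{-1}\|=O(k\ell^{-1/4})=o(1)$ uniformly for real $a$.

Again by (20), row $l$ of $Z_1=Q_1(z-\Gamma_1)^{-1}$ is
$$x_l^T\otimes\frac{(1,\varepsilon t,\dots,(\varepsilon t)^{k-1})}{1+it^k},\qquad t=\frac{z-\hat a_l}h.\tag{21}$$
For $|\operatorname{Im}z|\le1$ we have $|1+it^k|^2=(1+o(1))(1+|t|^{2k})$, because $k/h\to0$. So this row is uniformly $o(1)$ for $|t|\ge1+\varepsilon$, and has norm at most $1+O(\varepsilon)$ otherwise. The second case occurs for at most one $l$. Hence $\|Z_1\|\le1+O(\varepsilon)$ in the strip.

*Filters.* Let $g(t)=1/(1+(2t/(1-\varepsilon))^{2k_0})$. If $k_0$ and then $m$ are fixed large enough, we have for $|\operatorname{Im}t|\le1/m$
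$$\sum_{j\in\mathbb Z}|g(t-j)|^2\le1+\varepsilon,\qquad|g(t)-1|\le\varepsilon\quad\text{if }|\operatorname{Re}t|\le\tfrac12-\varepsilon.\tag{22}$$
By partial fractions, $g(t)=q_0(t-\Gamma_0)^{-1}p_0$, where $\Gamma_0$ is the diagonal matrix of the poles. Let $\mathcal J$ be the set of integers $j$ such that $|jm-\hat a_l|\le(1-\varepsilon)h$ for a good $l=l(j)$. Define
$$\Gamma_2=\bigoplus_{j\in\mathcal J}m(j+\Gamma_0),\qquad Q_2=\bigoplus_{j\in\mathcal J}\sqrt m\,q_0,\qquad Py=(\sqrt m\,y_{l(j)}p_0)_{j\in\mathcal J}\quad(y\in\mathbb C^J).$$
With $S_2=(z-\Gamma_2)^{-1}$, the vector $Q_2S_2Py$ has entries $g(z/m-j)y_{l(j)}$. For real $z$, block $j$ of $S_2$ has norm at most $C_\varepsilon/(m+|z-jm|)$. Thus $S_2$, $Q_2S_2$ and $S_2P$ have norm at most $C'_\varepsilon m^{-1/2}$, which we make smaller than $\varepsilon$. It follows that
$$\Gamma=\begin{pmatrix}\Gamma_2&PQ_1\\0&\Gamma_1\end{pmatrix},\qquad Q=(1-C_0\varepsilon)(Q_2,\,0)$$
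satisfy the assumption of Lemma 8 for a suitable absolute constant $C_0$. Indeed $\|S\|=O(\varepsilon)$ and $Z=(1-C_0\varepsilon)(Q_2S_2,\,Q_2S_2PZ_1)$.

*The matrix.* For each $j\in\mathcal J$ take the triple of Lemma 7 with $a_0=jm$. Multiply its output row by a unimodular $\omega_j$ with $\omega_j(x_{l(j)}^Tu_0)^2\ge0$, and denote the resulting transfer function by $\Theta_j$. Let $A$ be the matrix of Lemma 8 for the direct sum of these triples.

Since $\|P\|=O(\ell^{1/2})$, the matrix $A$ differs by $O(\ell^{3/4})$ from a direct sum of $\Gamma_1$, $\Gamma_1^T$ and scalars $jm\in\ell I'$. So $W(A)/\ell$ stays in a fixed compact interior to $E_1$, and $A$ satisfies (2). It has no eigenvalue in $|\operatorname{Im}z|\le1$. Therefore
$$F_n(A)=\frac1{2\pi i}\int_{\partial E}\Phi^nR\,d\sigma,$$
and the part of $\partial E$ lying on $\partial(\ell E_1)$ contributes $O(1)$.

Let $u=(0,u_0\otimes e_1)$. We test $R(z)$ with $u$ in the third block and $\bar u$ in the first, which gives the function
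$$\Theta(z)=\sum_{j\in\mathcal J}(Zu)_j^2\,\Theta_j(z),\qquad (Zu)_j=\frac{(1-C_0\varepsilon)\,g(z/m-j)\,x_{l(j)}^Tu_0}{1+i((z-\hat a_{l(j)})/h)^k}.$$
In the strip, $\Theta$ is bounded by an absolute constant, and it is $o(1)$ for $\operatorname{Re}z\notin\ell I$. If $j\in\mathcal J$ and $|a-jm|\le(\frac12-\varepsilon)m$, then (16), (21) and (22) give
$$(\Phi^n\Theta)(a\pm i)=\pm\tfrac i2\kappa_\rho|x_{l(j)}^Tu_0|^2+O(\varepsilon).$$
For each good $l$ these intervals have total length $(1-O(\varepsilon))\ell|I|/J$. Together they cover $\ell I$ up to measure $O(\varepsilon\ell)$. The upper wall is traversed from left to right and the lower wall from right to left, so
$$\|F_n(A)\|\ge\frac{\kappa_\rho}{2\pi}\frac{\ell|I|}J\sum_{l=1}^J|x_l^Tu_0|^2-O(\varepsilon\ell)\ge\Big(\frac{\kappa_\rho}{2\pi}\lambda_J(I)-O(\varepsilon)\Big)\ell .$$
Let $r\to0$, then $J\to\infty$, then $\varepsilon\to0$. Together with (11) this proves (a).

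The lower bound in (b) is the case $\tau=\infty$ of (a). For the upper bound, choose nearly maximizing degrees $n(r)$, pass to a subsequence along which $r\log n$ converges in $[0,\infty]$, and apply (11) with $I=[-L,0]$. ∎

**Remark 9.** Since (11) holds for every $J$, the proof also shows that $\lambda(I)=\lim_J\lambda_J(I)=\inf_J\lambda_J(I)$.

## 3. An application to bounds in terms of $v(E)$

The boundary of the set (1) lies on two convex curves. Almost every line through a boundary point therefore meets it in at most three other points, and so $v(E)\le3$. By Theorem 2 and Lemma 1, no function of $v(E)$ bounds $\|F_n(A)\|$ in the setting of [2, Remark 5(b)]. Since $\|F_n\|_{L^\infty(E)}\le4$, we also see that the order $1/r$ of the spectral constant obtained from [4] cannot be improved for these sets.

In [2, Remark 5(a)] the extension to several disks is left to the reader. If $\omega$ is the sum of the opening angles of the concave arcs, then [2, Lemma 4] gives $\|F_n(A)\|\le2+\rho\omega/\pi$. For one disk $\omega=\pi(v(E)-1)$. For many disks, linear growth in $\omega$ does occur, and $\omega$ cannot be replaced by $v(E)$.

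**Corollary 10.** *There is an absolute constant $v_0$ with the following property. There exist sets*
$$E'=\{z\,;\ |z|\le1,\ |z-c_j|\ge r\ \text{ for }j=0,\dots,k\}$$
*bounded by a Jordan curve, with $v(E')\le v_0$ and $\omega$ arbitrarily large, and for each of them a matrix $A$ and a degree $n$, such that*
$$w_2(A)\le1,\qquad\|(A-c_j)^{-1}\|\le1/r\ \text{ for all }j,\qquad\|F_n^{E'}(A)\|\ge\omega/16 .$$

*Proof.* Let $E_1$ be the unit disk and $\rho=1$. For small $r$, Theorem 2 and Lemma 1 provide $A$ and $n$ with $\|F_n^E(A)\|>0.127/r$. Keep these fixed, and take $c_j=-j\delta$ for $0\le j\le2/\delta$. As $\delta\to0$, the exterior of $E'$ converges to that of $E$ in the sense of Carathéodory, so $F_n^{E'}\to F_n^E$. Also $\omega=2/r+O(1)$. This gives the lower bound.

It remains to bound $v(E')$ for small $\delta$. The boundary is a Jordan curve made of an arc of the unit circle, an arc about $0$, and two scalloped walls. Fix $z\in\partial E'$. Each of the two arcs contributes at most $2\pi$ to the variation of $\arg(\sigma-z)$.

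Each wall is a graph $\sigma=x+ih(x)$ with $|h'|\le\delta/r$ and $h=\pm r+O(\delta^2/r)$. Its part with $|x-\operatorname{Re}z|\le r$ has total rotation bounded by an absolute constant. By Radon's estimate [12], the same is true of the variation of the argument there. On the remaining part,
$$|d\arg(\sigma-z)|\le\Big(\frac\delta{r^2}+\frac{|h(x)-\operatorname{Im}z|}{|\sigma-z|^2}\Big)dx,$$
and the integral is at most $\pi+o(1)$ as $\delta\to0$, uniformly in $z$. ∎
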